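# A Short Proof for Median Selection with Weak and Strong Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact median selection with two comparison oracles: a strong one that is always correct, and a weak one whose answer on each pair is permanently wrong with probability $p<1/2$. The main theorem of Fan and Kang (NeurIPS 2025) states that $O(n\log n)$ time, $O(n\log n)$ weak comparisons and $\tilde O(n^{3/4})$ strong comparisons suffice with probability $1-O(n^{-1/4})$. We prove these guarantees for every $p<1/2$ with one application of the Azuma–Hoeffding inequality. The algorithm ranks the elements by their wins against random opponents, keeps those near the target position, and repeats. It needs no sorted sample, pivots or voting threshold. The same argument lowers the number of strong comparisons to $O(\log^2 n\log\log n)$ and the failure probability to $2/n$.

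## 1 Introduction

The median of $n$ elements can be found with linearly many exact comparisons. When exact comparisons are expensive, one would like to replace most of them by cheap, unreliable ones. The obstacle is that the errors may be *persistent*: asking about a pair again produces the same answer, so repetition gains nothing.

Fan and Kang [2025] approach this problem through LazySelect. They sort a large sample exactly, extract two pivots and two sets of reference elements, and classify the input by a vote against those sets. Their analysis combines the sampling analysis of LazySelect, a tail bound for the votes, and Markov's inequality for the number of inconclusive votes. A correctness proof along these lines must also show that no vote sends an element to the wrong side.

We take a shorter route. If each element takes part in only a few comparisons, then a random opponent is almost always one it has not met. Persistence therefore has little effect on its chance of winning, and counting wins estimates its rank. A rough estimate is enough to discard half of the candidates.

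### 1.1 Related Works

#### 1.1.1 Selection by Elimination

- **Sampling.** Floyd and Rivest [1975] use a random sample to confine the target to a short interval. LazySelect is a version of this method; see Mitzenmacher and Upfal [2017].
- **Counting wins.** The closest precedent for our algorithm is due to Addanki et al. [2021, Section 3.2]. Under persistent errors, they repeatedly score elements against a random sample and discard those with low scores. This finds one of the $O(\log^2 n)$ largest elements with $O(n\log^2 n)$ queries. Halving a candidate set by empirical scores is also the idea of median elimination for bandits [Even-Dar et al., 2006].

#### 1.1.2 Sorting with Persistent Errors

Braverman and Mossel [2008] studied sorting in this noise model. Klein et al. [2011] and Geissmann et al. [2017] sort approximately by counting wins in shrinking buckets or windows. Our passage from accurate scores to accurate positions is the same kind of observation as Lemma 5 of the latter paper. Geissmann et al. [2019] combine persistent errors with exact comparisons and count the two kinds of query separately.

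For $p<1/4$, Geissmann et al. [2025] place every element within $O(\log n)$ positions of its rank, in $O(n\log n)$ time and with high probability. Sorting the central window of their output exactly yields the median with fewer strong comparisons than we use. That route, however, rests on the full analysis of their sorting algorithm and covers a smaller range of $p$.

We borrow scoring and halving from these works. What we add is a schedule that gives *every* element few opponents, so that one counting inequality controls all the dependence caused by persistence.

### 1.2 Our Results

**Median Selection by Counting Wins.** Throughout, $p$ is fixed and implicit constants may depend on it.

**Theorem 1 (Main Result).** *Let $0\le p<1/2$, and let the weak oracle have independent persistent errors of probability $p$. On $n\ge2$ distinct elements, Algorithm 1 (1) takes $O(n\log n)$ time, (2) makes $O(n\log n)$ weak comparisons, (3) makes $O(\log^2 n\log\log n)$ strong comparisons, and (4) returns the exact median with probability at least $1-2/n$. Bounds (1)–(3) hold in every execution.*

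This implies all four guarantees of Theorem 1 of Fan and Kang [2025], restated there as Theorem 6. Their separate result on partial orders is not our subject.

**The Change of Algorithm.** Fan and Kang state their theorem for a particular algorithm, which requires a two-thirds vote. For $1/3<p<1/2$, that algorithm makes $\Omega(n)$ strong comparisons, so a proof for all $p<1/2$ has to alter it. Appendix B shows this, and also verifies their bounds for their algorithm when its threshold is suitably chosen. The proof of Theorem 1 does not use that appendix.

## 2 Preliminary

The input is an array $A$ of $n\ge 2$ distinct elements with a fixed, unknown total order. The *rank* of $x$ in a set $X$ is $|\{y\in X:y\le x\}|$. Two oracles are available.

- **Strong oracle:** reports the true order of a pair.
- **Weak oracle:** before the execution, each unordered pair is marked independently with probability $p<1/2$. The oracle reports the wrong order on marked pairs and the true order on all others.

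Oracle calls, arithmetic operations and draws of a random index take constant time. The algorithm is given a constant $\varepsilon$ with $0<\varepsilon\le1-2p$. Like the constant $c$ of Fan and Kang, it determines how many weak comparisons to make. For Theorem 1, take $\varepsilon=1-2p$.

**Goal.** Find the element of rank $\lfloor n/2\rfloor$ in $A$.

We use the following standard inequality [Hoeffding, 1963, Azuma, 1967].

**Fact 2 (Azuma–Hoeffding).** *Let $Y_1,\dots,Y_s\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)_{t=0}^s$, and put $q_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. For every $\eta>0$,*

$$\mathbb P\left(\Big|\frac1s\sum_{t=1}^s(Y_t-q_t)\Big|\ge\eta\right)\le2e^{-\eta^2s/2}.$$

## 3 Median Selection by Counting Wins

### 3.1 Algorithm

**High-Level Idea:** We maintain a set $X$ of candidates and the rank $k$ that we seek within it. In a *round*, each candidate is scored against $s$ random opponents, and the candidates are listed by score. Those far from position $k$ are dropped. Once at most $T$ candidates remain, the strong oracle sorts them.

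**Algorithm Description:** Set

$$s=\lceil2400\,\varepsilon^{-2}\ln n\rceil,\qquad T=\lceil40\,\varepsilon^{-1}s\log_2n\rceil .$$

A round consists of $s$ *passes*. In each pass the candidates stand in a circle, and each is scored against the one a common random distance ahead.

---

**Algorithm 1** Selection by Counting Wins

**Input:** array $A$ of size $n$. **Output:** the median of $A$.

```
 1  X ← A,  k ← ⌊n/2⌋
 2  while |X| > T do
 3      m ← |X|; write X = {x[0], ..., x[m−1]}; set all scores to 0
 4      repeat s times
 5          draw a uniformly from {1, ..., m−1}
 6          for each i, give x[i] a point if it is reported
                to be larger than x[(i+a) mod m]          ▷ weak oracle
 7      list X in positions 1, ..., m by increasing score (ties by index)
 8      L ← the elements in positions < k − m/5
 9      R ← the elements in positions > k + m/5
10      X ← X \ (L ∪ R),  k ← k − |L|
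11  merge sort X and return its k-th smallest element     ▷ strong oracle
```

---

### 3.2 Analysis

The window kept in each round is short whatever the oracle says. This bounds both the total cost and the number of opponents that any one element can meet.

**Lemma 3 (Cost).** *Every execution has at most $\log_2n$ rounds, involves each element in at most $2s\log_2n$ weak comparisons, and satisfies bounds (1)–(3) of Theorem 1.*

While more than $T$ candidates remain, the past opponents of an element form only a small fraction of them. Its chance of scoring is therefore close to an increasing linear function of its rank. This gives the one probabilistic estimate that we need.

**Lemma 4 (Accuracy of the Ranking).** *Condition on any history leading to a round with $m$ candidates. With probability at least $1-2/n^2$, the position of every candidate in line 7 differs from its rank in $X$ by at most $m/5$.*

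Both lemmas are proved in Appendix A. The theorem follows directly from them.

*Proof of Theorem 1.* Lemma 3 gives (1)–(3). The conclusion of Lemma 4 holds in all rounds except with probability at most $2\log_2 n/n^2\le2/n$. When it holds, every element of $L$ has rank less than $k$ in $X$, and every element of $R$ has rank greater than $k$. The element of rank $k$ therefore survives line 10, with new rank $k-|L|$. By induction, line 11 returns the median of $A$. $\square$

### 3.3 Other Order Statistics

The proof never uses the initial value of $k$. Starting from any $k\in\{1,\dots,n\}$, Algorithm 1 finds the $k$-th smallest element with the same guarantees.

**Remark.** *The constants in $s$ and $T$ were chosen to keep the proof easy to check. The improvement in strong comparisons is asymptotic, and we make no claim about practical input sizes.*

## Conclusion

Repeatedly counting wins against random opponents reduces exact selection to sorting $O(\log^2n)$ elements, for every persistent error rate below $1/2$. Since each element meets few others, persistence contributes only a small bias, and one concentration bound completes the analysis.

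## A Proofs of the Lemmas

### A.1 Proof of Lemma 3

*Proof.* A round starts with $m>T\ge10$ elements and keeps at most $2m/5+1\le m/2$ of them. It keeps the element in position $k$, so $1\le k\le|X|$ always holds. Hence there are at most $\log_2n$ rounds, and their sizes sum to at most $2n$.

A round makes $sm$ weak comparisons, with each candidate in exactly $2s$ of them. It takes $O(sm+m\log m)=O(m\log n)$ time. Summing over the rounds gives $O(n\log n)$ time and weak comparisons, with at most $2s\log_2 n$ comparisons per element. Line 11 takes $O(n\log n)$ time and makes $O(T\log T)=O(\log^2n\log\log n)$ strong comparisons. $\square$

### A.2 Proof of Lemma 4

*Proof.* Ranks are taken in the current set $X$. Fix $x\in X$ and put

$$f(x)=p+(1-2p)\,\frac{\operatorname{rank}(x)-1}{m-1}.$$

Let $Y_t$ indicate that $x$ scores in pass $t$. Let $q_t$ be the probability of this event given all shifts drawn and answers received before that pass, including those of earlier rounds.

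Given this history, the opponent of $x$ is uniform among the other $m-1$ candidates, independently of the marks. A pair not yet queried is still marked with probability $p$, because the history constrains only the marks of queried pairs. So $x$ beats a new opponent with probability $1-p$ if the opponent is smaller, and with probability $p$ if it is larger.

If all opponents were new, averaging would give $q_t=f(x)$. By Lemma 3, at most $2s\log_2n$ of them are not new, and each of these changes one term of the average by at most $1$. Since $m-1\ge T$,

$$|q_t-f(x)|\le\frac{2s\log_2n}{m-1}\le\frac{\varepsilon}{20}.$$

Apply Fact 2 with $\eta=\varepsilon/20$, for which $2e^{-\eta^2s/2}\le2/n^3$, and take a union bound over $X$. With probability at least $1-2/n^2$,

$$\left|\frac{\operatorname{score}(x)}s-f(x)\right|\le\frac{\varepsilon}{10}\qquad\text{for all }x\in X.$$

Suppose this holds. If $\operatorname{rank}(y)-\operatorname{rank}(x)>m/5$, then $f(y)-f(x)>\varepsilon/5$, so $y$ outscores $x$. Thus any element has at most $m/5$ larger elements listed before it, and at most $m/5$ smaller elements listed after it. Its position minus its rank is the difference of these two counts, and so lies in $[-m/5,\,m/5]$. $\square$

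## B The Voting Threshold in Modified LazySelect

This appendix justifies the comments in Section 1.2 about the algorithm of Fan and Kang. We describe that algorithm with a general threshold $\theta>1/2$; theirs is $\theta=2/3$. We fix rounding and indexing to match our definition of the median, and assume $n$ is large.

Sort a uniformly random subset $S$ of size $r=\lceil n^{3/4}\rceil$ with the strong oracle. Put

$$d=S[\lfloor r/2-\sqrt n\rfloor],\qquad u=S[\lceil r/2+\sqrt n\rceil],\qquad h=\lceil c\ln n\rceil.$$

Let $D$ consist of the $h$ largest sample elements that are at most $d$, and $U$ of the $h$ smallest that are at least $u$. For $x\notin D\cup U$, let $v(x)$ be the fraction of $D\cup U$ that the weak oracle reports to be larger than $x$.

The vote puts $x$ in $L$ if $v(x)>\theta$, and in $R$ if $v(x)<1-\theta$. All remaining elements, including those of $D\cup U$, are compared strongly with $d$ and $u$. They go to $L$, $M$ or $R$ according as they lie below, inside or above $[d,u]$. Finally, sort $M$ and return its element of rank $\lfloor n/2\rfloor-|L|$, reporting failure if there is none.

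**Proposition 5 (Role of the Threshold).**

*(a) If $\theta>1-p$, then for every constant $c>0$ this algorithm makes $\Omega(n)$ strong comparisons with probability $1-o(1)$.*

*(b) If $1/2<\theta<1-p$ and $c$ is a large enough constant, it uses $O(n\log n)$ time and weak comparisons. With probability $1-O(n^{-1/4})$, it returns the median using $O(n^{3/4}\log n)$ strong comparisons.*

*Proof.* Given $S$, each $v(x)$ is an average of $2h$ independent indicators, with mean in $[p,1-p]$. By Fact 2, it deviates from its mean by $\eta$ or more with probability at most $2n^{-c\eta^2}$.

**(a)** Take $\eta=\theta-(1-p)$. The expected number of elements placed by a vote is at most $2n^{1-c\eta^2}=o(n)$. By Markov's inequality, with probability $1-o(1)$ at least $n/2$ elements go to the strong oracle.

**(b)** The bounds on time and weak comparisons are immediate. Take $\eta=\min\{\theta-1/2,\,1-p-\theta\}$ and $c\ge2/\eta^2$. With probability at least $1-2/n$, all deviations are less than $\eta$.

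Assume this event. If $x>d$, the mean of $v(x)$ is at most $1/2$, so $x$ is not voted into $L$. If $x<\min D$, the mean is $1-p$, so $x$ is voted into $L$. The symmetric statements hold for $R$. Hence every placement is correct, and only elements of $[\min D,\max U]$ need strong comparisons to be placed.

It remains to apply the usual sampling argument for LazySelect [Mitzenmacher and Upfal, 2017]. Let $k=\lfloor n/2\rfloor$, and let $N_j$ count the sample elements of rank at most $j$ in $A$. This variable is hypergeometric, with mean $jr/n$ and variance at most $r/4$. By Chebyshev's inequality, except with probability $3r/n$, each of $N_{k-3r}$, $N_k$ and $N_{k+3r}$ is within $\sqrt n/2$ of its mean.

Up to $O(1)$, these means are $r/2-3\sqrt n$, $r/2$ and $r/2+3\sqrt n$. Up to $O(\log n)$, the positions of $D$ and $U$ in $S$ are $r/2-\sqrt n$ and $r/2+\sqrt n$. Therefore the elements of $D$ have ranks in $(k-3r,k]$, and those of $U$ have ranks in $(k,k+3r]$.

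It follows that the median lies in $M$ and is returned. Also, $[\min D,\max U]$ contains at most $6r$ elements, so $O(r\log r)$ strong comparisons suffice. The total failure probability is at most $2/n+3r/n=O(n^{-1/4})$. $\square$
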